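# Spectral Learning of Tree-Structured HMMs with Unobserved Internal Nodes: A Tight Quasi-Polynomial Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hidden Markov models whose hidden states are coupled along a known tree, when only the leaves of the tree emit observations and the data are one long sequence in the steady state. Zhang, Song, Chen and Chaudhuri gave a spectral algorithm for the case where every node is observed, and asked how to recover the parameters when the internal nodes are not.

We answer this question and determine its sample complexity. Under generic conditions on the individual edges, a spectral algorithm recovers all parameters of a model on any tree with $D$ nodes from a sequence of length $D^{O(\log D)}$, in time nearly linear in the size of the data. Conversely, every estimator needs length $D^{\Omega(\log D)}$ in the worst case, even with four hidden states and noiseless leaves. With independent positions, polynomial length is known to suffice. Dependence between adjacent positions therefore raises the cost of learning a latent tree from polynomial to quasi-polynomial, and no further.

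## 1 Introduction

This paper determines how much data is needed to learn an HMM with tree-structured hidden states (THS-HMM) from its leaves. The model comes from comparative epigenomics [2, 19]. Each node of a tree is a cell type or species and carries a sequence of hidden states along the genome. The state of a node at one position depends on its own previous state and on the current state of its parent.

Zhang et al. [19] learn this model by tensor decomposition, provided that every node emits observations. They leave parameter recovery with unobserved internal nodes as an open question. This is the usual situation in comparative studies, since the internal nodes are extinct ancestors or progenitor cells.

If positions were independent, the model would be a latent tree. Nonsingular latent trees are identifiable [4] and learnable from polynomially many samples [12]. However, as noted in [19], genomic data form a single sequence in the steady state, and the steady state is not a latent tree distribution. Two subtrees remain dependent given any finite window of their common parent, because both remember its earlier states. Flattening the model into an ordinary HMM gives exponentially many states.

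We give matching upper and lower bounds for this problem. Let the tree have $D$ nodes and depth $d$, and put $h=\min(d,\log_2 D)$.

* All transition and observation parameters can be recovered to accuracy $\epsilon$ from one sequence of length $e^{O(h^2)}\epsilon^{-2}\log D$ (Theorem 1).
* On the complete binary tree, length $e^{\Omega(h^2)}$ is necessary for constant accuracy, whatever the running time (Theorem 2).

The worst-case sample complexity over all trees is thus $D^{\Theta(\log D)}$.

The algorithm rests on three ideas. The first is *Lifting*. Although a child remembers the whole past of its parent, the channel between them has an exact inverse that looks back only one position. The second is *Subspace Intersection*. Windows in two branches below a hidden node determine two subspaces, whose intersection isolates the current state of that node. This makes tensor decomposition applicable. The third is *Tree Contraction*, a schedule that handles any tree in $O(\log D)$ rounds and so limits the accumulation of errors.

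Lifting through $h$ levels passes through a triangle of about $h^2$ hidden variables and pays a constant factor for each. The lower bound shows that this cost is unavoidable. We construct a model in which information about the root reaches the leaves only if $\Omega(h^2)$ connected variables all escape noise.

### 1.1 Related Work

The closest work is [19]. Its algorithm needs an observation at each node of a root-to-node path, and its time and sample bounds are exponential in the depth. We use its idea of symmetrizing large views into a small tensor, which builds on [1, 7].

Chang [4] and Mossel and Roch [12] treat latent trees with independent positions. In that setting the known sequence-length requirements are logarithmic or polynomial in the size of the tree; see [16]. Guarantees are also known for rate variation across positions [13] and for insertions and deletions [5]. Models in which a substitution depends on the neighboring position were fitted by approximate likelihood methods in [8, 17], without recovery guarantees.

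Among spectral methods for graphs with cycles, [3] requires conditionally independent views of each hidden variable, which are absent here. The method of [14] is exponential in the treewidth and returns observable operators instead of parameters.

We also use several classical tools. Our schedule adapts the tree contraction of Miller and Reif [11]. Bounding information flow by percolation follows [6, 15]. The weight estimate in our lower bound combines a ping-pong argument with a property of polynomial weights in the spirit of Massey, Costello and Justesen [10].

## 2 The Model

**Probabilistic Model.** Let $G$ be a known rooted tree with root $r$, $D$ nodes and depth $d\ge1$. Every internal node has at least two children, and $\pi(u)$ is the parent of $u$. Node $u$ has a hidden state $z^u_t\in[m]$ at each position $t\in\mathbb Z$, where $m\ge2$.

The root is a Markov chain with transition matrix $T^r(b\mid a)$. Every other state is drawn according to
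$$T^u(b\mid a,c)=\mathbb P\big(z^u_t=b\mid z^u_{t-1}=a,\ z^{\pi(u)}_t=c\big).$$
Each leaf $u$ emits $x^u_t\in[n]$ from $z^u_t$ through an observation matrix $O^u\in\mathbb R^{n\times m}$. Every draw uses its own independent randomness, and the process is stationary.

The data are the leaf observations at positions $1,\dots,N$. An estimate is *$\epsilon$-accurate* if, after one relabeling of the states of each node, every entry of every $T^u$ and $O^u$ is estimated to within $\epsilon$.

**Slices and Views.** A transition tensor has vertical and horizontal slices, the $m\times m$ matrices
$$V^u_a(b,c)=T^u(b\mid a,c),\qquad H^u_c(b,a)=T^u(b\mid a,c).$$
The *view* of a node is $y^u_t=x^u_t$ if $u$ is a leaf. If $u$ is internal, we put $y^u_t=z^u_t$ and $O^u=I$. We write $y^u_{s:t}$ for $(y^u_s,\dots,y^u_t)$.

**Tensors.** In matrix and tensor expressions, a discrete variable is identified with its indicator vector. Thus $\mathbb E[A\otimes B\otimes R]$ is the joint probability table of $A,B,R$. To *decompose* a tensor $\sum_{i=1}^m\alpha_i\otimes\beta_i\otimes\gamma_i$ is to find its rank-one terms. This can be done stably when each of the three families of factors is linearly independent (Lemma 10).

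## 3 Algorithm

The algorithm maintains a set of *revealed* nodes, whose views can be used in moment computations as if they were observed. Initially these are the leaves.

**Lifting.** Let $u$ be a child of $p$, and let $F$ be a function of $z^p_{s:t}$. Its *lift* to $u$ is the following function of $y^u_{s-1:t}$:
$$(\mathcal L^uF)(y_{s-1:t})=\sum_{a_{s-1:t},\,c_{s:t}}F(c_{s:t})\prod_{i=s}^{t}(V^u_{a_{i-1}})^{-1}(c_i,a_i)\prod_{i=s-1}^{t}(O^u)^\dagger(a_i,y_i).\tag{1}$$
The lift is an exactly unbiased estimator of $F$ (Lemma 1). Hence $p$ is revealed once we know the parameters of one revealed child, which we call the *guide* of $p$. Following guides leads from any revealed node to a leaf.

Call a set of revealed nodes *separated* if none of them lies in the subtree of the guide of another. We estimate the probability of an event about their views as follows. Lift its indicator along the guide paths using the estimated parameters, and average the resulting function of the leaves over the sequence. We call this the *lifted estimate*.

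**Subspace Intersection.** To learn the parameters of a guide we use three nearby revealed nodes. A *frame* at an internal node $p$ consists of:

* a child $u$ of $p$;
* a node $v$ at distance $k\in\{1,2\}$ below $p$, outside the subtree of $u$;
* a node $w$ at distance $1$, $2$ or $3$ below $\pi(p)$, outside the subtree of $p$.

If $p=r$, we require $k=1$ and omit $w$. With $L=m^4+2$, define
$$A=y^u_{-1:0},\qquad B=y^v_{-k:0},\qquad R=\big(y^u_{-L:-k-1},\ y^v_{-L:-k-1},\ y^w_{-L-3:0}\big).$$
These variables are not independent given $z^p_0$. They are independent given the larger hidden variable
$$\xi=\begin{cases}(z^u_{-1},\,z^v_{-1},\,z^p_0)&k=1,\\ (z^u_{-1},\,z^{\pi(v)}_{-2},\,z^v_{-2},\,z^p_{-1},\,z^p_0)&k=2.\end{cases}$$
The only coordinate of $\xi$ that affects both $A$ and $B$ is $z^p_0$. We prove that $\mathbb E[\xi\otimes R]$ has full row rank. It follows that the row spaces of $\mathbb E[A\otimes R]$ and $\mathbb E[B\otimes R]$ intersect in the row space of $\mathbb E[z^p_0\otimes R]$. Algorithm 2 uses this intersection to remove the other coordinates of $\xi$.

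**Tree Contraction.** Working upward one level at a time could take order $D$ rounds, each of which amplifies the error. Frames with $k=2$ let us reveal all nodes of a long chain at once.

Let $\ell(x)$ be the distance from $x$ to the nearest revealed node in its subtree. An unrevealed node $p\ne r$ is *ready* if

* (a) it has distinct children $u,u'$ with $\ell(u)=0$ and $\ell(u')\le1$, and
* (b) it has a sibling $p'$ with $\ell(p')\le2$.

The root is ready when all other nodes are revealed. Every ready node has a frame of revealed nodes, and each round reveals all ready nodes. The number of rounds, $J$, depends only on $G$. Lemma 5 shows that
$$J\le\min(d,\ 12\ln D+2).$$

### 3.1 The Full Algorithm

> **Algorithm 1: Parameter Recovery from the Leaves**
>
> 1. Mark the leaves as revealed.
> 2. In rounds $1,\dots,J$, for each node $p$ that is ready at the start of the round:
>    * Choose a frame $(u,v,w)$ of previously revealed nodes, by a rule that does not depend on the data.
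>    * Compute the lifted estimate of $\mathbb E[A\otimes B\otimes R]$.
>    * Run Algorithm 2 to obtain $\hat T^u$, and $\hat O^u$ if $u$ is a leaf.
>    * Reveal $p$, with guide $u$.
> 3. In a final round $J+1$, compute the lifted estimate of the law of $z^r_{-1:0}$ and normalize it to obtain $\hat T^r$. For each $u\ne r$ that is not a guide:
>    * Compute the lifted estimate of the law of $(y^u_{-2:0},z^{\pi(u)}_{-1:0})$.
>    * If $u$ is a leaf, decompose the slice $z^{\pi(u)}_{-1:0}=(1,1)$. Its middle factors, scaled to sum to one, are the columns of $\hat O^u$.
>    * Obtain $\hat T^u$ as in Step 5 of Algorithm 2.

> **Algorithm 2: Learning One Edge** (all moments are computed from the input estimate)
>
> 1. **Intersect.** Truncate $P_A=\mathbb E[A\otimes R]$ to rank $m^2$ and $P_B=\mathbb E[B\otimes R]$ to rank $m^{k+1}$. Add the orthogonal projectors onto their row spaces, and let the columns of $W$ be the top $m$ orthonormal eigenvectors of the sum.
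> 2. **Symmetrize and decompose.** Put $S_A=W^\top P_A^\dagger$ and $S_B=W^\top P_B^\dagger$. Decompose $\mathbb E[S_AA\otimes S_BB\otimes R]$. Scale its third factors by least squares so that they sum to $\mathbb E[R]$, and make them the rows of $Z$.
> 3. **Expose the parent.** Form $\mathbb E[A\otimes ZP_B^\dagger B\otimes R]$. This estimates the law of $(y^u_{-1},y^u_0,z^p_0,R)$.
> 4. **Observation matrix.** If $u$ is a leaf, decompose the slice $z^p_0=1$. Its first factors, scaled to sum to one, are the columns of $\hat O^u$.
> 5. **Transition tensor.** Apply $(\hat O^u)^\dagger$ to the first two modes of the law of $(y^u_{-1},y^u_0,z^{\pi(u)}_0)$, and normalize over the second mode to obtain $\hat T^u$.

### 3.2 Performance Guarantees

Our assumptions concern the parameters of one node at a time. Fix $\sigma>0$.

**Assumption 1 (Rank Condition).** *Every transition probability is at least $\sigma$. The $m$-th singular value of each of the matrices $O^u$, $V^u_a$, $H^u_c$ and $T^r$ is at least $\sigma$.*

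**Assumption 2 (Interaction Condition).** *For every $u\ne r$ and $c\ne c'$, there are $a,a',b,b'$ such that the odds ratio*
$$\frac{H^u_c(b,a)\,H^u_c(b',a')}{H^u_c(b,a')\,H^u_c(b',a)}$$
*changes by at least $\sigma$ when $c$ is replaced by $c'$.*

Invertibility of the vertical slices is the analogue of nonsingularity in [4, 12]. For positive transitions and full-rank observation matrices, invertibility of $T^r$ and the horizontal slices is equivalent to the path-wise rank condition of [19]. Assumption 2 says that the parent affects how consecutive states of the child are associated. When $n\ge m$, almost every choice of parameters satisfies both assumptions for some $\sigma>0$.

**Theorem 1 (Upper Bound).** *There is a constant $C=C(m,n,\sigma)$ with the following property. Suppose Assumptions 1 and 2 hold, $\epsilon,\delta\in(0,1)$, and*
$$N\ \ge\ \frac{d^2\,e^{CJ^2}}{\epsilon^2}\,\ln\frac D\delta .$$
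*Then Algorithm 1 is $\epsilon$-accurate with probability at least $1-\delta$. It uses $O(DNJ)$ arithmetic operations and $O(D)$ decompositions of matrices of constant size.*

*In particular, $N=e^{O(h^2)}\epsilon^{-2}\ln(D/\delta)$ suffices, where $h=\min(d,\log_2D)$.*

Thus the parameters are generically identifiable from the stationary law of the leaves. The bound is polynomial in $D$ whenever $J=O(\sqrt{\log D})$. This includes caterpillar trees of any depth, for which $J\le2$. In general the exponent $h^2$ cannot be improved.

**Theorem 2 (Lower Bound).** *Let $m=n=4$ and $\sigma=1/100$. For every sufficiently large $h$ there are two models on the complete binary tree of depth $h$ such that:*

1. *both satisfy Assumptions 1 and 2 and have $O^u=I$;*
2. *they differ only in $T^r$, and no estimate is $\frac18$-accurate for both;*
3. *the laws of their data are within total variation distance $N\,2^{\,h-h^2/400}$.*

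*Consequently, if $N\le2^{h^2/500}$, no estimator is $\frac18$-accurate with probability at least $3/4$ under both models.*

## 4 The Hard Instance

Identify the states with column vectors in $\mathbb F_2^2$. For each of the three nonzero row vectors $a$, let $Y_a$ be the matrix that acts on row vectors by
$$xY_a=(x_1a_2+x_2a_1)\,a.$$
Thus $xY_a=0$ for $x\in\{0,a\}$, and $xY_a=a$ otherwise. Since $Y_a^2=0$, the matrix $K_a=I+Y_a$ is invertible.

Fix a word $a(1),\dots,a(h)$ of nonzero vectors. Each pair $(u,t)$ with $u\neq r$ is independently *open* with probability $\rho=1/100$, and *closed* otherwise. For $u$ at depth $k$, set
$$z^u_t=\begin{cases}K_{a(k)}\,z^u_{t-1}+z^{\pi(u)}_t&\text{if $(u,t)$ is open,}\\ \text{a fresh uniform state}&\text{if $(u,t)$ is closed.}\end{cases}\tag{2}$$
The root has $T^r(b\mid a)=\theta\,\mathbf 1\{a=b\}+(1-\theta)/4$, with $\theta=1/4$ in one model and $\theta=3/4$ in the other.

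A parity of the leaves can detect the root only by combining linear equations from (2), all of which must be open. If the same matrix is used at every depth, cancellations like those in Pascal's triangle modulo 2 allow $o(h^2)$ equations to suffice. Appendix E shows that a suitable word of noncommuting matrices forces at least $h^2/800$ equations.

**Limitations.** Our results concern the growth rate in the size of the tree. The constant in Theorem 1 comes partly from compactness and the windows are long, so we make no claim of practical efficiency. Theorem 2 is a worst-case statement, and typical parameters may be easier. We do not know whether Assumption 2 can be dropped. As in [19], the tree is given.

## References

[1] A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.

[2] J. Biesinger, Y. Wang and X. Xie. Discovering and mapping chromatin states using a tree hidden Markov model. *BMC Bioinformatics*, 2013.

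[3] A. Chaganty and P. Liang. Estimating latent-variable graphical models using moments and likelihoods. *ICML*, 2014.

[4] J. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Math. Biosci.*, 1996.

[5] C. Daskalakis and S. Roch. Alignment-free phylogenetic reconstruction: sample complexity via a branching process analysis. arXiv:1109.5002.

[6] W. Evans and L. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inform. Theory*, 1999.

[7] D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *COLT*, 2009.

[8] V. Jojic, N. Jojic, C. Meek, D. Geiger, A. Siepel, D. Haussler and D. Heckerman. Efficient approximations for learning phylogenetic HMM models from data. *Bioinformatics*, 2004.

[9] S. Leurgans, R. Ross and R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.

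[10] J. Massey, D. Costello and J. Justesen. Polynomial weights and code constructions. *IEEE Trans. Inform. Theory*, 1973.

[11] G. Miller and J. Reif. Parallel tree contraction and its application. *FOCS*, 1985.

[12] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 2006.

[13] E. Mossel and S. Roch. Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies. arXiv:1108.0129.

[14] A. Parikh, L. Song, M. Ishteva, G. Teodoru and E. Xing. A spectral algorithm for latent junction trees. *UAI*, 2012.

[15] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

[16] S. Roch and A. Sly. Phase transition in the sample complexity of likelihood-based phylogeny inference. arXiv:1508.01964.

[17] A. Siepel and D. Haussler. Phylogenetic estimation of context-dependent substitution rates by maximum likelihood. *Mol. Biol. Evol.*, 2004.

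[18] G. Stewart and J. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

[19] C. Zhang, J. Song, K. Chen and K. Chaudhuri. Spectral learning of large structured HMMs for comparative epigenomics. *NIPS*, 2015. arXiv:1506.01744.

## A Additional Notations

In Appendices B–D, Assumptions 1 and 2 are in force. The letter $C$ denotes a constant that depends only on $m,n,\sigma$ and may change from line to line.

A *cell* is a pair $(u,t)$. Any assignment of hidden states to $j$ cells has probability at least $\sigma^j$, as one sees by exposing the cells in order of position and then depth.

Let $\mathcal F(u,s)$ be generated by all variables at nodes outside the subtree of $u$, together with all hidden states at positions at most $s$.

## B Main Lemmas

### B.1 Lifting Lemma

**Lemma 1.** *Let $p=u_0,u_1,\dots,u_k$ be a downward path, and let $F$ be a function of $z^p_{s:t}$. Then $\mathcal L^{u_k}\cdots\mathcal L^{u_1}F$ is a function of $y^{u_k}_{s-k:t}$, and*
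$$\mathbb E\big[\mathcal L^{u_k}\cdots\mathcal L^{u_1}F\ \big|\ \mathcal F(u_1,s-k)\big]=F(z^p_{s:t}).$$

*Proof.* Take $k=1$ and write $u=u_1$. Condition first on all hidden states and on the observations at nodes other than $u$. The factors $(O^u)^\dagger(a_i,y^u_i)$ are then independent, with means $\mathbf 1\{a_i=z^u_i\}$. So we may replace (1) by
$$\sum_{c_{s:t}}F(c_{s:t})\prod_{i=s}^t(V^u_{z^u_{i-1}})^{-1}(c_i,z^u_i).$$
Given $\mathcal F(u,s-1)$, the states $z^u_s,z^u_{s+1},\dots$ form a Markov chain whose step $i$ goes from $a$ to $b$ with probability $V^u_a(b,z^p_i)$. Averaging the last factor over $z^u_t$, with $z^u_{t-1}=a$, gives
$$\sum_b(V^u_a)^{-1}(c_t,b)\,V^u_a(b,z^p_t)=\mathbf 1\{c_t=z^p_t\}.$$
This does not depend on $a$. We can therefore repeat the computation for $i=t-1,\dots,s$, which proves the case $k=1$.

The general case follows from the tower property, since $\mathcal F(u_1,s-k)\subseteq\mathcal F(u_i,s-i)$ for $1\le i\le k$. ∎

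### B.2 Rank Lemmas

Let $\Pi_a$ denote the projection of $\mathbb R^m$ onto coordinate $a$.

**Lemma 2.** *Let $H_1,\dots,H_m$ be the horizontal slices of a transition tensor. The algebra generated by the matrices*
$$\Pi_a\otimes I\qquad\text{and}\qquad\sum_cH_c\Pi_aH_c^{-1}\otimes\Pi_c\qquad(a\in[m])$$
*contains $I\otimes\Pi_c$ for every $c$.*

*Proof.* The algebra contains the identity and is block diagonal, with one $m\times m$ block for each $c$. Let $\varphi_c$ be its restriction to block $c$. The image of $\varphi_c$ contains
$$\Pi_bH_c\Pi_aH_c^{-1}\Pi_{b'}=H_c(b,a)\,H_c^{-1}(a,b')\,e_be_{b'}^\top.$$
The entries of $H_c$ are positive, and for each $b'$ some $H_c^{-1}(a,b')$ is nonzero. So $\varphi_c$ maps onto the full matrix algebra, and its kernel is a maximal ideal.

Suppose that $\varphi_c$ and $\varphi_{c'}$ have the same kernel for some $c\ne c'$. They then differ by an automorphism of the matrix algebra, which is conjugation by an invertible matrix $X$. Since $X$ commutes with every $\Pi_a$, it is diagonal. It also maps the range of $H_c\Pi_aH_c^{-1}$ to that of $H_{c'}\Pi_aH_{c'}^{-1}$. Hence $XH_c=H_{c'}X'$ for an invertible diagonal $X'$. Then $H_c$ and $H_{c'}$ have the same odds ratios, contradicting Assumption 2.

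The kernels are thus distinct maximal ideals. By the Chinese remainder theorem, the algebra contains every block diagonal matrix. ∎

**Lemma 3.** *For every frame, $P_\xi=\mathbb E[\xi\otimes R]$ has full row rank, with smallest singular value at least $1/C$.*

*Proof.* The dimensions are bounded, so it suffices to show that every function $\Delta$ of $\xi$ satisfies
$$\|\Delta\|_\infty\le C\max_\omega\big|\mathbb E[\Delta(\xi)\mathbf 1\{R=\omega\}]\big|.$$
Let $g=\pi(p)$ and $Q=\{p,u,\pi(v),v\}$. If $p$ is the root, omit all mention of $g$ below. Put
$$R'=\big(z^u_{-L:-k-1},\ z^v_{-L:-k-1},\ z^g_{-L:0}\big).$$

(1) *Passing from $R$ to $R'$.* Take the indicator of a value of $R'$. Lift its last argument from $g$ to $w$, and apply $(O^u)^\dagger$ and $(O^v)^\dagger$ at each position of the other two arguments. This gives a function of $R$ bounded by $C$.

The path from $g$ to $w$ avoids the subtree of $p$. By Lemma 1 and the conditional independence of emissions, the new function and the indicator have the same expected product with $\Delta(\xi)$. Hence
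$$\max_{\omega}\big|\mathbb E[\Delta\,\mathbf 1\{R'=\omega\}]\big|\le C\max_\omega\big|\mathbb E[\Delta\,\mathbf 1\{R=\omega\}]\big|.\tag{3}$$

(2) *Moving to position $-k$.* Let $\bar\Delta=\mathbb E[\Delta\mid z^Q_{-k},z^g_{1-k:0}]$. The randomness used in $Q$ after position $-k$ is independent of $(z^Q_{-k},R')$. So $\Delta$ may be replaced by $\bar\Delta$ on the left of (3).

If $k=1$, then $\bar\Delta$ is obtained by averaging the last argument of $\Delta$ against the invertible matrix $V^p_c$, where $c=z^p_{-1}$. At the root the matrix is $T^r$ instead. If $k=2$, write $a=z^u_{-2}$, $\beta=(z^{\pi(v)}_{-2},z^v_{-2})$, $c=z^p_{-2}$ and $(e_1,e_2)=z^g_{-1:0}$. Then
$$\bar\Delta(a,\beta,c,e_1,e_2)=\sum_{c_1}V^p_c(c_1,e_1)\sum_{c_2}V^p_{c_1}(c_2,e_2)\sum_{a'}H^u_{c_1}(a',a)\,\Delta(a',\beta,c_1,c_2).$$
The three sums can be inverted in turn, from the outside in. In every case,
$$\|\Delta\|_\infty\le C\|\bar\Delta\|_\infty.\tag{4}$$

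(3) *The past spans all states of $Q$.* Fix a value $e$ of $z^g_{-L:0}$. Given this value, $z^Q_{-L-1:0}$ is a Markov chain. Its transition matrix $M_t$ into position $t$ is a product of one factor $\Gamma_x$ for each $x\in Q$, with parents applied first. The factor $\Gamma_x$ acts on coordinate $x$ by the horizontal slice selected by the current state of $\pi(x)$, or by $T^r$ if $x=r$. In particular, $M_t$ is invertible and has positive entries.

Let $\mu=\mathbb P(z^Q_{-L-1}=\cdot\,,\ z^g_{-L:0}=e)$, whose entries lie in $[\sigma^{L+5},1]$. Let $\Pi^x_a$ project onto the states whose coordinate $x$ equals $a$. For words $a$ and $b$, the vector $\mathbb P(z^Q_{-k}=\cdot\,,\ R'=(a,b,e))$ equals
$$M_{-k}\big(\Pi^u_{a_{-k-1}}\Pi^v_{b_{-k-1}}M_{-k-1}\big)\cdots\big(\Pi^u_{a_{-L}}\Pi^v_{b_{-L}}M_{-L}\big)\mu.\tag{5}$$
We claim that these vectors span the whole space as $a$ and $b$ vary. Define
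$$\mathcal W_{-L-1}=\operatorname{span}(\mu),\qquad\mathcal W_t=\sum_{a,b\in[m]}\Pi^u_a\Pi^v_bM_t\mathcal W_{t-1}.$$
For $t\ge-L$, the space $\mathcal W_t$ is invariant under every $\Pi^u_a$ and $\Pi^v_b$. It contains $M_t\mathcal W_{t-1}$, and hence it contains a positive vector.

Suppose $t>-L$ and $\dim\mathcal W_t=\dim\mathcal W_{t-1}$. Then $\mathcal W_t=M_t\mathcal W_{t-1}$, so $\mathcal W_t$ is also invariant under
$$M_t\Pi^u_aM_t^{-1}=\Gamma_u\Pi^u_a\Gamma_u^{-1}\qquad\text{and}\qquad M_t\Pi^v_bM_t^{-1}=\Gamma_v\Pi^v_b\Gamma_v^{-1}.$$
These identities hold because $u$ and $v$ have no children in $Q$. Either can be updated last, and its projections commute with all the other factors.

By Lemma 2, $\mathcal W_t$ is then invariant under the coordinate projections of $\pi(u)$ and $\pi(v)$, and so under those of every node of $Q$. Since it contains a positive vector, it is the whole space.

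The dimension therefore grows at every step until it is full. There are $L-k\ge m^4\ge m^{|Q|}$ steps, and $M_{-k}$ is invertible, so the claim follows.

The transition tensors in $Q$ and the vector $\mu$ range over a compact set. On this set, the smallest singular value of the matrix with columns (5) is continuous and positive, so it is at least $1/C$. As $e$ was arbitrary,
$$\|\bar\Delta\|_\infty\le C\max_\omega\big|\mathbb E[\bar\Delta\,\mathbf 1\{R'=\omega\}]\big|.$$
Combining this with (3) and (4) proves the lemma. ∎

### B.3 Subspace Intersection Lemma

**Lemma 4.** *If the input of Algorithm 2 has entrywise error $\eta\le1/C$, its output has error at most $C\eta$. This holds after relabeling the states of $p$, and those of $u$ if $u$ is a leaf. The same bound holds for each computation in round $J+1$, where only leaves are relabeled.*

*Proof.* (1) *Exact moments.* The variables $A$ and $B$ are generated from $\xi$ by disjoint sets of draws, which are independent of $(\xi,R)$. So $A,B,R$ are independent given $\xi$.

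Let $\Phi_A$, $\Phi_B$ and $\Phi_0$ be the conditional probability matrices of $A$, $B$ and $z^p_0$ given $\xi$. Their rows are functions of $\xi$, and
$$P_A=\Phi_AP_\xi,\qquad P_B=\Phi_BP_\xi,\qquad Z^*:=\mathbb E[z^p_0\otimes R]=\Phi_0P_\xi.$$

Once the preceding state of a child is fixed, the channel from a window of its parent's states to the same window of its own states is a square matrix. The proof of Lemma 1 inverts this matrix. Since the observation matrices have full column rank, $\Phi_A$ has rank $m^2$ and $\Phi_B$ has rank $m^{k+1}$.

The row space of $\Phi_A$ therefore consists of all functions of $(z^u_{-1},z^p_0)$. The functions in the row space of $\Phi_B$ do not depend on $z^u_{-1}$, and by Lemma 1 they include all functions of $z^p_0$. So the two spaces intersect in the row space of $\Phi_0$.

By Lemma 3, right multiplication by $P_\xi$ is injective. The row spaces of $P_A$ and $P_B$ thus intersect in the row space of $Z^*$. This intersection has dimension $m$ and is the eigenspace of eigenvalue $2$ in Step 1. Hence $W^\top=\Theta Z^*$ for an invertible matrix $\Theta$, whose columns we call $\theta_c$.

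We have $S_AP_A=S_BP_B=W^\top$. Cancelling $P_\xi$ gives $S_A\Phi_A=S_B\Phi_B=\Theta\Phi_0$. Writing $Z^*_c$ for row $c$ of $Z^*$, we obtain
$$\mathbb E[S_AA\otimes S_BB\otimes R]=\sum_c\theta_c\otimes\theta_c\otimes Z^*_c.$$
Each family of factors is independent, and $\sum_cZ^*_c=\mathbb E[R]$. So Step 2 returns $Z=Z^*$ up to the order of the rows, and this order fixes the labels of $p$. Cancelling $P_\xi$ again gives $ZP_B^\dagger\Phi_B=\Phi_0$, which justifies Step 3.

With the subscript $a$ denoting a column, the slice in Step 4 is
$$\sum_aO^u_a\otimes(O^uH^u_1)_a\otimes\mathbb E\big[R\,\mathbf 1\{z^u_{-1}=a,\ z^p_0=1\}\big].$$
Its third factors are sums of disjoint nonempty sets of rows of $P_\xi$, so they are independent. The other two families are independent by Assumption 1. Step 4 thus returns $O^u$. Step 5 normalizes the array $\mathbb P(z^u_{-1}=a,z^p_0=c)\,T^u(b\mid a,c)$ and returns $T^u$.

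In round $J+1$, the slice that is decomposed is
$$\sum_a\big(O^u\operatorname{diag}(\nu)(H^u_1)^\top\big)_a\otimes O^u_a\otimes(O^uH^u_1)_a,$$
where $\nu(b)=\mathbb P\big(z^u_{-2}=b,\ z^{\pi(u)}_{-1:0}=(1,1)\big)\ge\sigma^3$. Its factor matrices have full column rank, so this round is also exact.

(2) *Perturbed moments.* There are finitely many shapes of frames, and all dimensions are bounded. Let the local parameters range over the values allowed by the assumptions. Let $P_\xi$ range over the joint probability matrices satisfying the bound of Lemma 3. This set is compact, and the ranks found in part (1) are constant on it.

The following quantities are therefore bounded above and away from zero: the nonzero singular values of $P_A$ and $P_B$, the gap after the $m$-th eigenvalue in Step 1, and the singular values of all the factor matrices. The normalizing constants in Step 5 and for $T^r$ are at least $\sigma^2$.

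By Lemmas 9 and 10, each of the boundedly many operations multiplies the error by at most $C$. In Step 1 we compare the computed $W$ with the nearest orthonormal basis of the true intersection. ∎

### B.4 Tree Contraction Lemma

**Lemma 5.** $J\le\min(d,\ 12\ln D+2)$.

*Proof.* Let $U$ be the set of unrevealed nodes other than $r$ at the start of a round. A deepest node of $U$ has only revealed children, and its siblings have $\ell\le1$. So it is ready, and this gives $J\le d$.

For the second bound, let $n_0$ count the nodes of $U$ with no child in $U$, and let $n_2$ count those with at least two. Since $U$ induces a forest, $n_2\le n_0$. All $n_0$ nodes of the first kind satisfy (a). A node with exactly one child in $U$ satisfies (a) unless that child is counted by $n_2$. So at most $2n_2\le2n_0$ nodes fail (a), and at least $|U|/3$ satisfy it.

A node with $\ell\ge i+1$ has at least two children with $\ell\ge i$. Hence at most $|U|/4$ nodes other than $r$ have $\ell\ge3$.

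Suppose $p$ satisfies (a) but not (b). Then $\ell(p)=1$ and all siblings of $p$ have $\ell\ge3$. Choosing one such sibling defines an injective map, because no two such nodes $p$ can be siblings.

At least $|U|/3-|U|/4=|U|/12$ nodes are therefore ready. The set $U$ is empty after at most $12\ln D+1$ rounds, and the root takes one more. ∎

## C Finite Sample Guarantees

### C.1 Raw Moments Concentration

Algorithm 1 reads the data only through the empirical laws of $D$ sets of at most three leaves, on windows of length $L'=L+4+J$. These sets depend only on $G$.

**Lemma 6.** *If $N\ge2L'$, then with probability at least $1-\delta$ all these empirical laws have $\ell_1$ error at most*
$$\alpha=C^J\,d\,\sqrt{\ln(D/\delta)/N}.$$

*Proof.* By Assumption 1, each cell can be generated so that with probability $m\sigma$ it ignores its parents and takes a uniform value. Run two copies of the process from different states, using the same randomness. Once the copies agree permanently at $\pi(u)$, they agree permanently at $u$ from the next such reset. They therefore agree on three given root-to-leaf paths after an expected time of at most $3(d+1)/\sigma$.

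Fix a set of leaves and a value of its window, and count the occurrences of that value in the sequence. Expose all variables one position at a time. By the coupling, the Doob martingale of the count has increments at most $L'+3(d+1)/\sigma\le Cd$.

By Azuma's inequality, the error of the frequency is at most $Cd\sqrt{\ln(2/\delta')/N}$ with probability $1-\delta'$. Take $\delta'=\delta/(Dn^{3L'})$, apply a union bound, and sum over the at most $n^{3L'}\le C^J$ values of the window. ∎

### C.2 Lifted Moments Concentration

Charging every earlier error the full norm of a lift would give the bound $e^{O(J^3)}$. The next lemma shows that an error is amplified only by the edges above it.

**Lemma 7.** *Assume the event of Lemma 6, and let $j\le J+1$. Suppose the estimates from each round $i<j$ have error at most $\eta_i$, where $\eta_1\le\dots\le\eta_{j-1}\le1/C$. Then every lifted estimate in round $j$ has entrywise error at most*
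$$C^{j^2}\alpha+\sum_{i=1}^{j-1}C^{i^2}\eta_{j-i}.$$

*Proof.* The nodes involved are separated. Indeed, the nodes of a frame have disjoint subtrees, and in the last round $u$ is not the guide of $\pi(u)$.

A guide is revealed strictly before its parent. So each guide path has at most $j-1$ edges, and the parameters of its $i$-th edge were estimated by round $j-i$.

Let $F$ be the indicator being lifted. Let $\Lambda_i$ lift each argument across the $i$-th edge of its path, leaving unchanged the arguments whose paths have ended. Let $\hat\Lambda_i$ be the same operator with estimated parameters.

These operators act on at most three windows of length at most $L+4+i$. By (1), they have at most $C^i$ columns. Each entry is a sum of at most $C^i$ products of at most $Ci$ bounded factors, and each factor is estimated to within $C\eta_{j-i}$. In the operator norm induced by $\|\cdot\|_\infty$,
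$$\|\hat\Lambda_i\|\le C^i,\qquad\|\hat\Lambda_i-\Lambda_i\|\le C^i\eta_{j-i}.$$
Thus $\hat F=\hat\Lambda_{j-1}\cdots\hat\Lambda_1F$ is bounded by $C^{j^2}$, and its empirical and true means differ by at most $C^{j^2}\alpha$. Lemma 6 controls all bounded functions at once, so it does not matter that $\hat F$ depends on the data.

To bound the bias, regard the estimates as fixed and write
$$\hat F-\Lambda_{j-1}\cdots\Lambda_1F=\sum_{i=1}^{j-1}\Lambda_{j-1}\cdots\Lambda_{i+1}\,(\hat\Lambda_i-\Lambda_i)\,\hat\Lambda_{i-1}\cdots\hat\Lambda_1F.$$
By separation, when one argument is lifted to a node, the other arguments lie outside the subtree of that node. Lemma 1 then shows that each exact operator $\Lambda_i$ preserves expectations.

On taking expectations, the exact lift of $F$ becomes $\mathbb E F$, and the factors $\Lambda_{j-1}\cdots\Lambda_{i+1}$ drop out. The $i$-th term contributes at most $C^{i^2}\eta_{j-i}$. ∎

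## D Putting Everything Together: Proof of Theorem 1

Assume the event of Lemma 6. The labels of an internal node are fixed when it is revealed. Those of a leaf are fixed when its observation matrix is estimated. Each of these happens exactly once, so all estimates refer to one labeling.

By Lemmas 4 and 7, there is a constant $C_1\ge1$ such that the error in round $j$ is at most
$$C_1^{j^2}\alpha+\sum_{i=1}^{j-1}C_1^{i^2}\eta_{j-i},\tag{6}$$
provided that this quantity and the earlier bounds $\eta_i$ are at most $1/C_1$.

Put $\eta_j=(2C_1)^{j^2}\alpha$. If the constant in Theorem 1 is large enough, the condition on $N$ gives $N\ge2L'$ and $\eta_{J+1}\le\min(\epsilon,1/C_1)$.

We show by induction that round $j$ has error at most $\eta_j$. The first term of (6) is at most $\eta_j/2$. For $1\le i<j$ we have $i^2+(j-i)^2\le j^2-2$, so
$$C_1^{i^2}\eta_{j-i}=2^{-i^2}(2C_1)^{i^2+(j-i)^2}\alpha\le2^{-i^2-2}\eta_j.$$
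Hence (6) is at most $\eta_j$. All estimates therefore have error at most $\eta_{J+1}\le\epsilon$.

Each of the $D$ empirical laws takes $O(NJ)$ operations to compute. The corresponding lifts take $e^{O(J)}\le N$ operations. Finally, $J=O(h)$ by Lemma 5, and $d\le2^h$, which gives the last claim of the theorem. ∎

## E Proof of Theorem 2

### E.1 Weight Lemma

We work with row vectors $\mu\in\mathbb F_2[S]^2$. The *weight* $\operatorname{wt}(\mu)$ is the number of powers of $S$ whose coefficient in $\mathbb F_2^2$ is nonzero. Put $X=1+S$ and
$$E_a=I+SK_a=XI+SY_a.$$
In characteristic two,
$$E_a^2=X^2I,\qquad E_a\equiv Y_a\pmod X.\tag{7}$$

**Lemma 8.** *For every sufficiently large $h$ there is a word $a(1),\dots,a(h)$ with the following property. If $\mu^1\ne0$ and $\mu^{k+1}=\mu^kE_{a(k)}$ for $1\le k<h$, then*
$$\sum_{k=1}^h\operatorname{wt}(\mu^k)\ge h^2/800.$$

*Proof.* Let $q$ be the power of two with $h/8<q\le h/4$. Call a vector *light* if its weight is at most $q/50$.

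(1) *Itineraries.* For $\mu\ne0$, let $[\mu]$ be $\mu$ divided by the largest power of $X$ that divides it. Define
$$\operatorname{lead}(\mu)=[\mu]\bmod X,\qquad\psi(\mu)=[\mu E_{\operatorname{lead}(\mu)}].$$
The *itinerary* of $\mu$ is the word
$$\operatorname{lead}(\mu),\ \operatorname{lead}(\psi\mu),\ \dots,\ \operatorname{lead}(\psi^{q-1}\mu).$$
By (7), $[\mu]E_a$ is never divisible by $X^3$. So for $j\ge3$, the residue $[\mu]\bmod X^j$ determines $\psi(\mu)\bmod X^{j-2}$. The itinerary is therefore determined by $[\mu]\bmod X^{2q}$.

(2) *Light vectors have few itineraries.* Let $\mu$ be light and nonzero, of any degree. Write $\mu=\sum_{i<2q}S^i\mu_i(S^{2q})$. At most $q/50$ of the $\mu_i$ are nonzero. Since $2q$ is a power of two, $S^{2q}=1+X^{2q}$. Expanding each $\mu_i(S^{2q})$ in powers of $X^{2q}$ gives
$$\mu=\sum_{l\ge0}X^{2ql}\,\nu_l,$$
where every $\nu_l$ is light and has degree less than $2q$.

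If $\nu_l$ is the first nonzero term, it is not divisible by $X^{2q}$. So $\nu_l$ and $\nu_{l+1}$ determine $[\mu]\bmod X^{2q}$. The number of light vectors of degree less than $2q$ is
$$\sum_{i\le q/50}\binom{2q}{i}3^i\le(300e)^{q/50}\le2^{q/5}.$$
Hence light vectors have at most $2^{2q/5}$ itineraries.

(3) *Choice of the word.* Choose the word uniformly subject to $a(k)\ne a(k+1)$ for all $k$. A given block of $q$ letters appears at a given place with probability at most $2^{-q}$. The probability that the word contains the itinerary of a light vector, forward or reversed, is thus at most $2h\,2^{-3q/5}$. For large $h$ this is less than one. Fix a word that contains no such block.

(4) *Most vectors in a trajectory are not light.* By (7), every $\mu^k$ is nonzero. Let $k^*$ be the first $k<h$ with $\operatorname{lead}(\mu^k)\ne a(k)$, or $k^*=h$ if there is none.

For $k<k^*$ we have $\operatorname{lead}(\mu^k)=a(k)$ and $\psi(\mu^k)=[\mu^{k+1}]$. So if $k\le k^*-q$, the itinerary of $\mu^k$ is $a(k),\dots,a(k+q-1)$.

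If $\operatorname{lead}(\mu^k)\ne a(k)$, then (7) gives
$$\operatorname{lead}(\mu^{k+1})=\operatorname{lead}(\mu^k)\,Y_{a(k)}=a(k)\ne a(k+1).$$
By induction, $\operatorname{lead}(\mu^k)=a(k-1)$ for all $k>k^*$. For these $k$,
$$\psi(\mu^k)=[\mu^{k-1}E_{a(k-1)}^2]=[\mu^{k-1}].$$
So if $k\ge k^*+q$, the itinerary of $\mu^k$ is $a(k-1),\dots,a(k-q)$.

In both cases $\mu^k$ is not light, by the choice of the word. The total weight is therefore at least
$$(h-2q)\cdot\frac q{50}\ \ge\ \frac h2\cdot\frac h{400}=\frac{h^2}{800}.\qquad∎$$

### E.2 Indistinguishability of the Two Models

Use the models of Section 4 with the word from Lemma 8. For $u$ at depth $k$, write $K^u=K_{a(k)}$.

(1) *The assumptions hold.* Every slice of $T^u$ is $\rho$ times a permutation matrix plus the constant matrix $(1-\rho)/4$. Its singular values are $1,\rho,\rho,\rho$. The matrix $T^r$ has smallest singular value $\theta$, and all transition probabilities are at least $1/16$. So Assumption 1 holds.

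For Assumption 2, take $a=0$, $a'\ne0$, $b=c$ and $b'=K^ua'+c$. The odds ratio at $c$ is $(1+4\rho/(1-\rho))^2\ge1+8\rho$. At $c'\ne c$ both entries in its numerator equal $(1-\rho)/4$, so it is at most $1$.

Under any relabeling, the diagonal entries of $T^r$ are $7/16$ in one model and $13/16$ in the other. So no estimate is $\frac18$-accurate for both.

(2) *Large open clusters are rare.* For each cell $(u,t)$ with $u\ne r$, form the group consisting of $(u,t)$, $(u,t+1)$ and the cells $(u',t)$ with $\pi(u')=u$. Call two cells adjacent if they share a group. Each cell lies in at most three groups of size at most four, so it has at most nine neighbors.

Put $\kappa=\lceil h^2/800\rceil$. Call the pattern of open cells *bad* if some leaf cell with position in $[1,N]$ lies in a connected set of $\kappa$ open cells. In a graph of maximum degree nine, at most $(9e)^\kappa$ connected sets of size $\kappa$ contain a given vertex. Since $9e\rho<1/4$,
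$$\mathbb P(\text{bad})\le2^hN4^{-\kappa}\le N\,2^{\,h-h^2/400}.\tag{8}$$

The pattern has the same law in both models. It therefore suffices to show that, given a pattern that is not bad, the data have the same law in both. We may assume that all cells outside the root are closed at some position $t_0\le0$, since this happens almost surely.

(3) *Back substitution.* Fix such a pattern and a linear form of the data,
$$f=\sum_{u\text{ leaf}}\ \sum_{t=1}^N\chi^u_tz^u_t,$$
where the $\chi^u_t$ are row vectors. Put $\chi^u_t=0$ at all other cells. By Fourier inversion, it suffices to show that the conditional mean of $(-1)^f$ does not depend on $\theta$.

For $u\ne r$, define row vectors $\lambda^u_t$, equal to zero for $t>N$, by the recursion
$$\lambda^u_t=\chi^u_t+\bar\lambda^u_{t+1}K^u+\sum_{\pi(u')=u}\bar\lambda^{u'}_t.\tag{9}$$
Here $\bar\lambda$ equals $\lambda$ at open cells and zero at closed cells. The support of $\lambda$ is finite, because $\lambda^u_t=0$ for $t<t_0$. Substituting (2) at every open cell gives
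$$f=\sum_{(u,t)\text{ closed}}\lambda^u_tz^u_t+\sum_t\Big(\sum_{\pi(u)=r}\bar\lambda^u_t\Big)z^r_t.\tag{10}$$

The states at closed cells are uniform and independent of each other and of the root. If $\lambda$ is nonzero at some closed cell, then $(-1)^f$ has mean zero in both models.

(4) *The remaining forms vanish.* Otherwise $\lambda=\bar\lambda$ is supported on open cells. We claim that every coefficient of the root in (10) is zero, so that $f=0$ in both models.

Suppose not. Then some connected component of the support of $\lambda$ makes a nonzero contribution to one of these coefficients. Let $\tilde\lambda$ be the restriction of $\lambda$ to that component. Each equation (9) involves a single group of cells, so $\tilde\lambda$ still satisfies (9) at every internal node $u\ne r$. Define
$$\mu^k=\sum_{u\text{ at depth }k}\ \sum_t\tilde\lambda^u_t\,S^{N-t}.$$
Then $\mu^1\ne0$. For $k<h$, summing (9) over the nodes at depth $k$ gives
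$$\mu^{k+1}=\mu^k(I+SK_{a(k)})=\mu^kE_{a(k)}.$$
The component has at least $\operatorname{wt}(\mu^k)$ cells at depth $k$. By Lemma 8, it has at least $\kappa$ cells in total.

By (9), every cell of the component with $\chi^u_t=0$ has a neighbor in the component that is later or deeper. Following such neighbors, we reach a cell with $\chi^u_t\ne0$, which is a leaf cell with position in $[1,N]$. The pattern is then bad, a contradiction.

The total variation distance is therefore bounded by (8). For $N\le2^{h^2/500}$ and large $h$ it is less than $1/2$. The events of being $\frac18$-accurate for the two models are disjoint, so they cannot both have probability at least $3/4$ under their respective models. ∎

## F Matrix Perturbation Lemmas

**Lemma 9 (Wedin; Davis–Kahan; see [18]).**

1. *Let $P$ have rank $j$ and $j$-th singular value at least $1/K$, and let $\|\hat P-P\|\le\eta\le1/(4K)$. The rank-$j$ truncation of $\hat P$ has row and column space projectors within $O(K\eta)$ of those of $P$, and pseudoinverse within $O(K^2\eta)$ of $P^\dagger$.*
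2. *Let a symmetric matrix have a gap of at least $1/K$ after its $j$-th largest eigenvalue. A symmetric perturbation of norm $\eta\le1/(4K)$ changes the projector onto its top $j$ eigenvectors by $O(K\eta)$.*

The next lemma is the standard stability of simultaneous diagonalization [4, 9, 12]. We include the argument because we need the error to be linear in $\eta$.

**Lemma 10.** *Let $M=\sum_{i=1}^m\alpha_i\otimes\beta_i\otimes\gamma_i$, where each factor matrix has at most $K$ rows and $m$ singular values in $[1/K,K]$. Given $\hat M$ with $\|\hat M-M\|\le\eta\le1/C(K)$, a deterministic algorithm finds the rank-one terms, up to order, with error at most $C(K)\eta$. It uses at most $C(K)$ matrix operations.*

*Proof.* Project the first two modes onto their ranges, which is stable by Lemma 9. For a vector $e$, put $M(e)=\sum_i\langle\gamma_i,e\rangle\alpha_i\beta_i^\top$. When $M(e')$ is invertible, $M(e)M(e')^{-1}$ has eigenvectors $\alpha_i$ and eigenvalues $\langle\gamma_i,e\rangle/\langle\gamma_i,e'\rangle$.

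Score a pair $(e,e')$ by the smaller of the least singular value of $M(e')$ and the least gap between these eigenvalues. Since the $\gamma_i$ are independent, some pair has a positive score. By compactness, a finite list of pairs depending only on $K$ always contains one with score at least some $c(K)>0$.

Choose the pair in the list with the highest score for $\hat M$. The true eigenvector matrix has condition number at most $K^2$. By the Weyl and Bauer–Fike inequalities, the chosen pair has true score at least $c(K)/2$ when $\eta$ is small. Its computed eigenprojections are therefore within $C(K)\eta$ of the true ones. Applying them to the first mode of $\hat M$ gives the rank-one terms with the stated error. ∎
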